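\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.25in]{geometry}
\usepackage{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\1}{\mathbf 1}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\title{The Calibration Cost of Sequential Model Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
To identify which of $M$ language models is behind an interface, an evaluator first samples the known candidates, then selects probes from a dictionary of $A$ evaluations, and finally queries the unknown model. We determine, up to logarithmic factors, the worst-case trade-off between the number $N$ of calibration samples and the number $m$ of online queries. Responses fall into $K$ categories, evaluations have unit construction cost, and some unknown set of $k\le\min\{M,A\}$ evaluations separates all pairs of candidates by $\eta$ in $\ell_1$. With $\ell=m/k$, the optimal $N$ is
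\[
k(M+A)\Big(\frac{\sqrt K}{\eta^2}+\frac{K^{2/3}}{\eta^{4/3}}\Big)
+\frac K{\eta^2}\Big(\frac A\ell+\frac M{\ell\eta^2}+\sqrt{\frac{M(M+A)}\ell}\,\Big).
\]
The upper bound holds once $m$ exceeds the necessary order $k/\eta^2$ by a polylogarithmic factor, and it retains $\widetilde O(k)$ evaluations. The lower bound allows both stages to be adaptive. It holds for small $\eta$ and $k\ge4\log_2M$, provided that $\ell$ is below the sample size of a two-sample test or that the design retains a small fraction of the dictionary. Near the smallest online budget and for large $K$, the optimal cost is $K(A+M/\eta^2)$, whereas every one-shot calibration needs $MAK/\eta^2$, again up to logarithmic factors.
\end{abstract}

\section{Introduction}

Consider an evaluator who must decide which of $M$ known language models is answering its prompts. The theory of active sequential testing describes how to choose the prompts when all response laws are given \cite{chernoff,naghshvar,gan}. For language models these laws have to be learned. The evaluator therefore pays twice: for calibration samples from the candidates, and for online queries to the unknown model.

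Das and Gupta \cite{dasgupta} put both stages into one model. Their evaluator has a dictionary of $A$ evaluations, records each response as one of $K$ categories, and selects a design that separates every pair of candidates. At margins of order $\eta$, their calibration estimates all $MA$ response laws and uses about $MAK/\eta^2$ samples. The factor $K$ is the obstacle to using detailed responses, and the factor $MA$ is the obstacle to using large dictionaries. We ask how much of this expense identification really requires, and how far additional online queries can reduce it.

We answer both questions up to logarithmic factors. Suppose that some $k\le\min\{M,A\}$ evaluations, not known to the evaluator, separate all pairs at margin $\eta$. Put
\begin{equation}
\begin{aligned}
n_0&:=\frac{\sqrt K}{\eta^2}+\frac{K^{2/3}}{\eta^{4/3}},\\
F(\ell)&:=k(M+A)\,n_0+\frac K{\eta^2}\left(\frac A\ell+\frac M{\ell\eta^2}+\sqrt{\frac{M(M+A)}\ell}\right).
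\end{aligned}
\label{eq:rate}
\end{equation}
Here $n_0$ is the sample complexity of testing whether two unknown laws are equal or $\eta$-separated \cite{cdvv}. Theorem~\ref{thm:upper} shows that $\widetilde O(F(m/k))$ calibration samples and a design of size $\widetilde O(k)$ suffice for identification with $m$ queries, once $m$ exceeds $k/\eta^2$ by a polylogarithmic factor. Theorem~\ref{thm:lower} shows, for small $\eta$ and $k\ge4\log_2M$, that $\widetilde\Omega(F(m/k))$ samples are necessary. It applies to all designs when $m\le ckn_0$, and to all $m$ when the design has at most $cA$ evaluations, where $c>0$ is an absolute constant.

Near the smallest possible online budget, $m\asymp k/\eta^2$, the rate is
\[
k(M+A)\,n_0+K\Big(A+\frac M{\eta^2}\Big).
\]
The part that is linear in $K$ is additive in $M$ and $A$ and does not involve $k$. It is comparable to learning one law accurately per candidate and one law coarsely per evaluation. This saving is impossible when the calibration sample sizes are fixed in advance (Proposition~\ref{prop:one-shot}).

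The closest earlier result is the trade-off of Gerber and Polyanskiy \cite{gp} for likelihood-free testing, which is the case of two candidates and one evaluation. For $\eta^{-2}\le m\le n_0$, formula \eqref{eq:rate} reduces to their rate. With a dictionary, the evaluator must also decide which laws are worth learning, and a short test cannot tell a good evaluation from one that is only faintly informative. Our procedure rests on a dichotomy. If many evaluations are faintly informative for a pair, then a small random pool contains one, and that pool can be queried heavily online. If few are, then all of them can be examined more closely. For the lower bound we construct faintly informative evaluations that imitate good ones and are also expensive to learn.

Several tools come from earlier work. The single-pair test combines a quadratic statistic, as in \cite{cdvv,gp}, with the flattening idea of \cite{dk}. The pools are updated as in online set cover \cite{alon}; set cover without reading the whole instance was studied in \cite{indyk}. We count trained tests by the girth argument for greedy spanners \cite{spanner}; see \cite{kamath} for another way to use fewer than $\binom M2$ pairwise tests. The lower bound uses moment matching through duality, as in \cite{wuyang,cjkl}. The term $AK/(\ell\eta^2)$ is a counterpart of the price of tolerance in \cite{cjkl}.

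\section{Identification with unknown response laws}

\subsection{Experiment and schemes}

Fix integers $M,K\ge2$, $A\ge1$ and $1\le k\le\min\{M,A\}$, a margin $\eta\in(0,1]$, and an error level $\delta\in(0,1/4]$. These parameters are known to the evaluator. Let
\[
L:=\log\frac{MAK}{\eta\delta}.
\]
The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $O(\cdot)$ hides only absolute constants.

A \emph{table} consists of a law $Q_i^a$ on $[K]$ for each candidate $i\in[M]$ and evaluation $a\in[A]$. Each use of $a$ on candidate $i$ returns an independent draw from $Q_i^a$. A \emph{design} is a set $S\subseteq[A]$. In the terminology of \cite{dasgupta}, every evaluation is its own module and has unit cost. The design is \emph{$\eta$-separating} if
\[
\max_{a\in S}\|Q_i^a-Q_{i'}^a\|_1\ge\eta\qquad\text{for all }i\ne i'.
\]
Let $\mathcal Q$ be the class of tables that admit an $\eta$-separating design of size at most $k$.

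\begin{definition}[Reliable scheme]
A \emph{scheme with budgets $(N,m)$} has two randomized stages. The calibration stage draws at most $N$ responses from adaptively chosen candidates and evaluations, and then selects a design $S$. The online stage sees the calibration data, applies at most $m$ adaptively chosen evaluations from $S$ to the unknown candidate $I^\star$, and declares $\widehat I$. The scheme is \emph{$\delta$-reliable} if $\PP(\widehat I\ne I^\star)\le\delta$ for every table in $\mathcal Q$ and every value of $I^\star$. The probability is taken over both stages.
\end{definition}

A scheme can abort before it exceeds a budget or a limit on $|S|$. We therefore assume that these limits are respected on all tables, including those outside $\mathcal Q$.

\begin{remark}[Priors and expected budgets]
A $\delta$-reliable scheme has Bayes error at most $\delta$ under every prior. Our lower bounds on $N$ and $m$ also cover sequential schemes with error $1/10$ whose budgets hold only in expectation. Cutting each stage off at twenty times its budget makes such a scheme $1/5$-reliable.
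\end{remark}

\subsection{The calibration rate}

The definition of $n_0$ gives
\begin{equation}
n_0\ge\eta^{-2},\qquad n_0^2\ge K/\eta^4,\qquad n_0^3\ge K^2/\eta^4 .
\label{eq:n0}
\end{equation}
From \eqref{eq:rate} and \eqref{eq:n0},
\begin{equation}
F(\ell/x)\le xF(\ell)\quad(x\ge1),
\qquad
F(\ell)\le3k(M+A)n_0\quad(\ell\ge n_0).
\label{eq:F-facts}
\end{equation}
Thus the rate decreases as $\ell$ runs from $\eta^{-2}$ to $n_0$, and changes by at most a constant factor afterwards.

\section{Adaptive calibration}

\subsection{One pair and one evaluation}

We separate two tasks. A \emph{screen} decides whether an evaluation is usable for a pair. \emph{Training} then builds a test for that pair. The next lemma relates the screening size $t$, the training size $n$, and the online batch size $b$.

\begin{lemma}[Screening and training]
\label{lem:pair}
Let $\Lambda\ge\log(2K)$ and $\min\{K,n_0\}\le t\le K$, and let $n,b\ge1$ satisfy
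\begin{equation}
t\min\{n,b\}\ge K/\eta^2,\qquad tnb\ge K^2/\eta^4 .
\label{eq:three-way}
\end{equation}
Given sample access to laws $p,q$ on $[K]$, there is a screen using $O(\Lambda(t+n_0))$ samples, and a training procedure using $O(\Lambda(n+b))$ further samples that returns a function $T:[K]^{b'}\to[0,1]$, where $b'=\lceil Cb\rceil$. With probability at least $1-e^{-\Lambda}$:
\begin{enumerate}
\item if $\|p-q\|_1\ge\eta$, then the screen accepts;
\item if the screen accepts, then $\EE_{p^{\otimes b'}}T-\EE_{q^{\otimes b'}}T\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $s=p+q$ and $d=p-q$. The screen first draws $\lceil C\Lambda t\rceil$ samples from each law. Let $\widehat s$ be the sum of the two empirical laws, and set $w_y:=1/(1+t\widehat s_y)$. A Chernoff bound for the masses above $1/t$ shows that $\widehat s_y\ge s_y/2-1/t$ for all $y$, except with probability $e^{-\Lambda}/3$. Fix such an outcome. Then $w_y\le1$ and $w_ys_y\le2/t$. Put
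\[
D:=\sum_yw_yd_y^2,\qquad\theta:=\frac{\eta^2}{3K}.
\]
Since $\sum_y1/w_y=K+2t\le3K$, the Cauchy--Schwarz inequality gives $D\ge\theta$ whenever $\|d\|_1\ge\eta$.

Let $\widehat p,\widehat q$ be empirical laws of $n'=\lceil Cn\rceil$ fresh samples each, and let $\widetilde p,\widetilde q$ be empirical laws of $b'$ fresh samples each. Let $\widehat z$ be the empirical law of another $b'$ samples, all from $p$ or all from $q$. Define
\[
Z:=\sum_yw_y(\widehat p_y-\widehat q_y)(2\widehat z_y-\widetilde p_y-\widetilde q_y).
\]
The two vectors in parentheses are independent. Their means are $d$ and $\pm d$, with the plus sign when $\widehat z$ comes from $p$. Their covariance matrices are at most $\diag(s)/n'$ and $5\diag(s)/b'$. Hence $\EE Z=\pm D$, and
\begin{align*}
\Var Z
&\le\Big(\frac1{n'}+\frac5{b'}\Big)\sum_ys_yw_y^2d_y^2+\frac5{n'b'}\sum_yw_y^2s_y^2\\
&\le\frac{2D}t\Big(\frac1{n'}+\frac5{b'}\Big)+\frac{20}{tn'b'}
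\le10^{-3}\max\{D,\theta\}^2,
\end{align*}
by \eqref{eq:three-way} when $C$ is large. Chebyshev's inequality gives
\begin{equation}
\PP\big(|Z-\EE Z|>\tfrac18\max\{D,\theta\}\big)\le0.07 .
\label{eq:cheb}
\end{equation}

By \eqref{eq:n0}, condition \eqref{eq:three-way} also holds with both $n$ and $b$ replaced by $n_0$. The screen computes $\lceil C\Lambda\rceil$ independent copies of $Z$ with these sizes and with $\widehat z$ drawn from $p$. It accepts if their median is at least $\theta/2$. Except with probability $e^{-\Lambda}/3$, it accepts when $D\ge\theta$ and rejects when $D<\theta/4$.

Training draws $\lceil C\Lambda\rceil$ independent copies of $(\widehat p,\widehat q,\widetilde p,\widetilde q)$ with the original sizes. Each copy makes $\1\{Z>0\}$ a function of the batch that defines $\widehat z$. Let $T$ be the average of these functions. If $D\ge\theta/4$, then \eqref{eq:cheb} shows that the difference between a copy's means under $p$ and under $q$ has expectation at least $0.86$. By Hoeffding's inequality, the average difference is at least $1/2$ except with probability $e^{-\Lambda}/3$.
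\end{proof}

\subsection{The calibration procedure}
\label{sec:procedure}

Fix $\ell\in[\eta^{-2},n_0]$. Let $\Lambda:=CL$ with $C$ large, $J:=\lceil\log_2k\rceil$, and $\gamma:=1/(16\lceil\log_2M\rceil)$. Set
\begin{equation}
n:=n_0+\frac K{\ell\eta^4}+\frac K{\eta^2}\sqrt{\frac{M+A}{M\ell}},
\qquad
t_*:=\frac1{k\ell}\Big(\frac K{\eta^2}+\frac{K^2}{n\eta^4}\Big).
\label{eq:parameters}
\end{equation}
For each \emph{level} $j=0,\dots,J$, let
\[
t_j:=\min\{K,\,n_0+2^jt_*\},\qquad b_j:=2^{J-j}\ell .
\]
Low levels have cheap screens and large online batches. Each triple $(t_j,n,b_j)$ satisfies \eqref{eq:three-way}. Indeed, $t_jn\ge K/\eta^2$ follows from \eqref{eq:n0}. If $t_j=K$, the other two inequalities follow from $b_j\ge\ell\ge\eta^{-2}$ and $n\ell\ge K/\eta^4$. Otherwise they follow from $t_jb_j\ge k\ell t_*$.

It is convenient to regard all samples as drawn in advance, and to pay for them only when they are read. For each pair of candidates $e$, evaluation $a$, and level $j$, Lemma~\ref{lem:pair} then defines a screen outcome and a test $T_{e,a,j}$. Put
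\[
G_e^{-1}:=[A],\qquad
G_e^j:=\{a\in G_e^{j-1}:\text{the screen for $(e,a,j)$ accepts}\}.
\]
For each candidate $i$ and each $(a,j)$, there are also $R:=\lceil\Lambda/\gamma^2\rceil$ independent \emph{reference batches} from $Q_i^a$, of the size $\lceil Cb_j\rceil$ used by tests of level $j$. For $T=T_{e,a,j}$, let $\pi_i(T)$ be the mean of $T$ under candidate $i$, and let $\widehat\pi_i(T)$ be its average over these batches.

The procedure maintains weights $x_a$, pools $S_0,\dots,S_J$, and a list of stored tests. Write $x(G):=\sum_{a\in G}x_a$ and $S:=\bigcup_jS_j$. Whenever $x_a$ increases by $\xi$, an independent Poisson number of copies of $a$, with mean $\Lambda2^{j-J}\xi$, is added to each pool $S_j$. At the start, every $x_a$ is raised from $0$ to $k/A$. The reference batches of all candidates for $(a,j)$ are read when $a$ first enters $S_j$.

A pair $\{i,i'\}$ is \emph{resolved} if $|\widehat\pi_i(T)-\widehat\pi_{i'}(T)|>4\gamma$ for some stored test $T$. While unresolved pairs exist, choose one, $e$, and repeat the following round until $e$ is resolved.

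\begin{enumerate}
\item \emph{Pool search.} For $j=0,\dots,J$, compute $S\cap G_e^j$ by screening the members of $S\cap G_e^{j-1}$ at level $j$. As soon as some $a\in S_j\cap G_e^j$ is found, train and store $T_{e,a,j}$, and end the round.
\item \emph{Dictionary search.} If the pool search fails at every level, compute $G_e^0,\dots,G_e^J$ in full, screening only $G_e^{j-1}$ at level $j$. Double $x_a$ for every $a\in G_e^J$.
\end{enumerate}

The final set $S$ is the design. The online stage draws $R$ batches from the unknown model for each $j$ and each $a\in S_j$, and computes the average $\widetilde\pi(T)$ of each stored test on its batches. It declares a candidate $i$ for which $|\widetilde\pi(T)-\widehat\pi_i(T)|\le2\gamma$ for every stored $T$.

\begin{theorem}[Adaptive calibration guarantee]
\label{thm:upper}
For every $\ell\ge\eta^{-2}$ there is a $\delta$-reliable scheme with
\[
|S|\le CkL^2,\qquad m\le Ck\ell L^6,\qquad N\le CL^6F(\ell).
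\]
In particular, every online budget $m\ge CL^6k/\eta^2$ can be met with $N\le CL^{12}F(m/k)$. If $k=\min\{M,A\}$, the guarantee holds on every table for which the whole dictionary is $\eta$-separating.
\end{theorem}

\begin{proof}
By \eqref{eq:F-facts}, the second assertion follows from the first, and we may assume that $\ell\le n_0$. We show that, with probability at least $1-\delta$, the procedure above is correct and stays within the budgets. It aborts if it would exceed them.

\emph{The good event.} There are at most $M^2A(J+1)$ triples $(e,a,j)$. By a union bound and Hoeffding's inequality, with probability at least $1-\delta/3$ the conclusions of Lemma~\ref{lem:pair} hold for all of them, and $|\widehat\pi_i(T)-\pi_i(T)|\le\gamma$ for all $i$ and all $T=T_{e,a,j}$.

Now condition on all the samples, so that the sets $G_e^j$ are fixed. Let $G$ be one of these sets, possibly $[A]$, and fix a pool $S_j$. Let $X$ be the current number of copies in $S_j$ of members of $G$, and let $\mu:=\Lambda2^{j-J}x(G)$. Each weight increment is chosen before its Poisson variables are drawn. Hence $\1\{X=0\}e^{\mu}$ and $2^Xe^{-\mu}$ are nonnegative martingales of mean one. Each ever reaches $e^\Lambda$ with probability at most $e^{-\Lambda}$. Thus, with probability at least $1-\delta/3$, at all times and for all such $G$ and $j$,
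\begin{align}
S_j\cap G=\varnothing\ &\Longrightarrow\ x(G)<2^{J-j},
\label{eq:hit}\\
|S_j\cap G|&\le2\Lambda\big(1+2^{j-J}x(G)\big).
\label{eq:size}
\end{align}
Work on the intersection of these events.

\emph{At most $2M$ tests are stored.} A test trained for $\{i,i'\}$ satisfies
\[
|\widehat\pi_i(T)-\widehat\pi_{i'}(T)|\ge\tfrac12-2\gamma>4\gamma,
\]
so it resolves that pair. Consider the graph on $[M]$ whose edges are the trained pairs. In a cycle of length $g$, let $T$ be the test of the edge trained first. Every other edge of the cycle was still unresolved after $T$ was stored, so $\widehat\pi_\cdot(T)$ changes by at most $4\gamma$ along it. Therefore $4\gamma(g-1)\ge1/2-2\gamma$, and $g>2\lceil\log_2M\rceil$. A graph of minimum degree at least three and girth greater than $2r$ has more than $2^r$ vertices. Hence every subgraph of our graph has a vertex of degree at most two, and there are at most $2M$ edges.

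\emph{There are $O(kL)$ dictionary searches.} Let $S^\star$ be an $\eta$-separating design of size at most $k$. Every set $G_e^J$ meets $S^\star$. When a dictionary search occurs, \eqref{eq:hit} gives $x(G_e^J)<1$. The search therefore increases $x([A])$ by less than one, and doubles some weight $x_a<1$ with $a\in S^\star$. This can happen at most $1+\log_2A$ times for each $a$. So there are $O(kL)$ dictionary searches, the procedure terminates, and $x([A])=O(kL)$.

This argument only needs $S^\star$ to separate the pairs that the procedure selects. There are at most $2M+1$ of these. If $k=M$ and the dictionary is $\eta$-separating, we may thus take one separating evaluation for each selected pair. If $k=A$, we take $S^\star=[A]$. This covers the last assertion of the theorem.

\emph{The online stage.} By \eqref{eq:size}, $|S_j|=O(2^jL^2)$ and $|S|=O(kL^2)$. Since $R=O(L^3)$, the number of online evaluations is
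\[
\sum_{j=0}^J|S_j|\,R\,\lceil Cb_j\rceil=O(k\ell L^6).
\]
With probability at least $1-\delta/3$, we have $|\widetilde\pi(T)-\pi_{I^\star}(T)|\le\gamma$ for every stored test. Then $I^\star$ satisfies the declaration rule. No other candidate does, because all pairs are resolved.

\emph{The calibration cost.} A screen of level $j$ uses $O(L2^j(n_0+t_*))$ samples. A round screens at a level $j\ge1$ only after finding $S_{j-1}\cap G_e^{j-1}=\varnothing$. In that case $x(G_e^{j-1})<2^{J-j+1}$ by \eqref{eq:hit}. Summing \eqref{eq:size} over the pools, and using $x_a\ge k/A$, we obtain
\[
|S\cap G_e^{j-1}|=O(2^{-j}kL^2),\qquad|G_e^{j-1}|=O(2^{-j}A).
\]
Both bounds also hold for $j=0$. Hence a pool search costs $O(L^4k(n_0+t_*))$ samples, and a dictionary search costs $O(L^2A(n_0+t_*))$. There are $O(ML)$ of the former and $O(kL)$ of the latter. Training costs $O(ML(n+k\ell))$ in total, and the reference batches cost $O(Mk\ell L^6)$. Since $\ell\le n_0$,
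\[
N\le CL^6\big(k(M+A)(n_0+t_*)+Mn\big).
\]
Finally, \eqref{eq:parameters} gives $Mn\le F(\ell)$ and
\[
k(M+A)t_*\le\frac{(M+A)K}{\ell\eta^2}+\frac K{\eta^2}\sqrt{\frac{M(M+A)}\ell}\le F(\ell).
\qedhere
\]
\end{proof}

\begin{remark}[What the design certifies]
The procedure does not estimate the set cover instance of \cite{dasgupta}, and its design need not have $\ell_1$ margin of order $\eta$. The guarantee concerns the size of the design and the length and error of the online test. That test is computed from the calibration data alone, and its queries are nonadaptive.
\end{remark}

\section{Lower bounds on calibration}

Throughout this section we assume
\begin{equation}
\delta=\tfrac14,\qquad4\log_2M\le k\le\min\{M,A\},\qquad\eta\le\eta_0,
\label{eq:standing}
\end{equation}
where $\eta_0\le1/4$ is a small absolute constant. For a scheme with budgets $(N,m)$, write $\ell:=m/k$. Let $h:=\lfloor k/2\rfloor$.

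In all our constructions, the candidates are divided into groups. We reserve $\lceil\log_2M\rceil$ evaluations on which each candidate deterministically returns the binary digits of its group number. These separate different groups. The other $A'$ evaluations are called \emph{ordinary}; note that $A'\ge A/2\ge h$. A table belongs to $\mathcal Q$ whenever $h+1$ ordinary evaluations separate all pairs within groups. Candidates not mentioned in a construction form groups of size one, and responses not specified are constant.

\subsection{The cost of search}

Chan, Diakonikolas, Valiant and Valiant \cite{cdvv} proved that distinguishing $p=q$ from $\|p-q\|_1\ge\eta$, for unknown laws on $[K]$ and with error at most $1/3$, requires $\Omega(n_0)$ samples. We use this as follows. Let $\alpha:=1/30$ and $s:=\lfloor cn_0\rfloor$ with $c$ small. There are a \emph{null prior} on pairs with $p=q$ and a \emph{far prior} on pairs with $\|p-q\|_1\ge\eta$ whose mixtures of $p^{\otimes s}\otimes q^{\otimes s}$ are within $\alpha$ in total variation. Otherwise the minimax theorem would give a test whose acceptance probabilities on the two classes are separated by $\alpha$. A constant number of repetitions would then contradict the cited bound.

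\begin{proposition}[Search bound]
\label{prop:search}
Assume \eqref{eq:standing}. If a reliable scheme has $m\le ckn_0$, or always selects a design with $|S|\le cA$, then $N\ge ck(M+A)n_0$.
\end{proposition}

\begin{proof}
Form $r$ groups of two candidates, called twins, and fix a set $\mathcal B$ of $B$ ordinary evaluations. We take $(r,B)$ to be either $(h,A')$ or $(\lfloor M/2\rfloor,h)$. It suffices to prove $N>\alpha^2rB(s+1)$ in both cases. Suppose that this fails.

Each group independently receives a uniformly random evaluation in $\mathcal B$, on which the laws of its twins are drawn from the far prior. On every other ordinary evaluation they are drawn independently from the null prior. Choose a group whose number $Z$ of calibration responses has expectation at most $N/r$.

For an ordinary evaluation $a$, let $\PP_a$ denote the experiment in which this group's far evaluation is placed at $a$. The table then lies in $\mathcal Q$. Let $\PP_0$ denote the experiment in which this group has no far evaluation. Let $n_a$ count the responses to $a$ read from its twins, including online responses when $I^\star$ is one of them. For any event $E$ determined by the run,
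\begin{equation}
\big|\PP_a(E,\ n_a\le s)-\PP_0(E,\ n_a\le s)\big|\le\alpha .
\label{eq:swap}
\end{equation}
This holds because the event involves only the first $s$ responses of each twin to $a$, together with independent data that have the same law in both experiments.

Put $z:=\alpha B(s+1)$. First stop the calibration just before it reads more than $z$ responses from this group. In the stopped run, at most $\alpha B$ evaluations have $n_a>s$. Apply \eqref{eq:swap} to the event that the run is stopped, and average over $a\in\mathcal B$. With Markov's inequality, this gives
\[
\PP_0(Z>z)\le2\alpha+\frac N{rz}\le3\alpha .
\]

Now consider the full run. Under $\PP_0$ the twins have identical laws, so the run has the same law whichever of them is $I^\star$. Let $I^\star$ be a twin that is declared with probability at most $1/2$. If $m\le ckn_0$, then $m\le z$. On $\{Z\le z\}$, at most a fraction $2\alpha$ of the evaluations in $\mathcal B$ then have $n_a>s$. If instead $|S|\le cA\le\alpha A'$, then on $\{Z\le z\}$ at most $|S|+\alpha B\le2\alpha A'$ ordinary evaluations have $n_a>s$. In either case some ordinary $a$ has $\PP_0(n_a>s)\le5\alpha$. By \eqref{eq:swap},
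\[
\PP_a(\widehat I\ne I^\star)\ge\tfrac12-6\alpha>\tfrac14,
\]
which contradicts reliability.
\end{proof}

\subsection{Weak signals and decoys}

Let $K':=\lfloor K/2\rfloor$, and identify $2K'$ of the categories with $[K']\times\{\pm1\}$. For a law $\lambda$ on $[K']$ and biases $\beta_y\in(-1,1)$, define
\[
p_{\lambda,\beta}(y,\pm1):=\lambda_y\frac{1\pm\beta_y}2 .
\]
Then $\|p_{\lambda,\beta}-p_{\lambda,-\beta}\|_1=2\sum_y\lambda_y|\beta_y|$. Flipping the sign of a sample from one of these two laws gives a sample from the other.

Call a prior on $(\lambda,\beta)$ \emph{$(\rho,\Delta)$-weak} if $\lambda_y\le\rho$ and $|\beta_y|\le\Delta$ for all $y$, and if the signs of the $\beta_y$ are independent and fair given $\lambda$ and $(|\beta_y|)_y$.

\begin{lemma}[Weak signals]
\label{lem:weak}
Consider finitely many sources, with parameters $(\lambda,\beta)$ drawn independently from $(\rho,\Delta)$-weak priors. An observer, choosing sources adaptively, first draws at most $n$ samples from their laws $p_{\lambda,\beta}$. It then draws at most $b$ samples from their laws $p_{\lambda,\xi\beta}$, where $\xi\in\{-1,0,1\}$ is common to all sources. The laws of the transcript under any two values of $\xi$ are within $\sqrt{2\kappa}$ in total variation, where
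\[
\kappa:=b\Delta^2\min\{1,\ \rho(n+b)\Delta^2\}.
\]
\end{lemma}

\begin{proof}
Condition on all $\lambda$ and $|\beta_y|$. We may assume that $n$ and $b$ are integers and that all the allowed samples are drawn. Write $\PP_\xi$ for the law of the transcript. Under $\PP_\xi$ with $\xi=\pm1$, the signs remain independent given the history. Let $V$ be the sum of the squares of their posterior means, over all sources and coordinates.

A sample with first component $y$ changes only one posterior mean, say $\mu$. By Bayes' rule, the expected increase of $\mu^2$, given the history and $y$, is
\[
\frac{\beta_y^2(1-\mu^2)^2}{1-\beta_y^2\mu^2}\le\Delta^2 .
\]
Thus $\EE V\le(n+b)\Delta^2$ at every step. In the second phase, let $(\mu_y)$ be the posterior means for the chosen source. The $\chi^2$ divergence of the predictive law from $p_{\lambda,0}$ is
\[
\sum_y\lambda_y\beta_y^2\mu_y^2\le\Delta^2\min\{1,\rho V\}.
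\]
The first phase does not depend on $\xi$, so the chain rule gives $\KL(\PP_\xi\|\PP_0)\le\kappa$. Pinsker's inequality and the triangle inequality finish the proof.
\end{proof}

We next construct a well-separated source that cannot be told from a weak one with $t$ samples. The signal of the weak source must be spread thinly over its coordinates, since a few large biases would be easy to learn.

\begin{lemma}[Decoys]
\label{lem:decoy}
For every integer $t$ with $CL\le t\le cK/L^8$, there are two priors on $(\lambda,\beta)$, called good and decoy, such that:
\begin{enumerate}
\item under the good prior, $\|p_{\lambda,\beta}-p_{\lambda,-\beta}\|_1\ge\eta$ always;
\item the decoy prior is $(1/t,\Delta)$-weak, with $\Delta^2\le CL^8\eta^2t/K$;
\item the two mixtures of $p_{\lambda,\beta}^{\otimes t}$ are within $1/(100M)$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d:=\lceil CL\rceil$, $\omega:=4t/K'$, $v_0:=3\eta\omega$, and $v_1:=7d^2\eta\sqrt\omega$. The upper bound on $t$ ensures that $\omega\le1/4$ and $\Delta:=d^2v_1\le1/2$. Also $v_0\le v_1$. Put $\Omega:=[d^{-2},1]\times[-v_1,v_1]$. On polynomials $f(x,v)$ of total degree at most $d$, define
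\[
\mathcal Lf:=\frac{1-\omega}\omega\left(\frac{f(\omega,v_0)+f(\omega,-v_0)}2-f(\omega,0)\right).
\]

Suppose that $|f|\le1$ on $\Omega$. The extremal growth property of Chebyshev polynomials, applied in $x$, gives $|f|\le(\frac{d+1}{d-1})^d\le9$ on $[0,1]\times[-v_1,v_1]$. Markov's inequality for polynomials states that $\|g'\|_\infty\le d^2\|g\|_\infty$ on $[-1,1]$ in degree at most $d$. Applying it twice in $v$ gives $|\partial_v^2f|\le9d^4/v_1^2$ on the same rectangle. Hence
\[
|\mathcal Lf|\le\frac1\omega\cdot\frac{v_0^2}2\cdot\frac{9d^4}{v_1^2}=\frac{81}{98}<1 .
\]
By the Hahn--Banach and Riesz theorems, $\mathcal L$ is represented by a signed measure on $\Omega$ of norm at most one. Its total mass is $\mathcal L1=0$, and it can be symmetrized under $v\mapsto-v$. Add a common symmetric measure to its positive and negative parts. This gives symmetric probability measures $\nu_0,\nu_1$ on $\Omega$ with $\mathcal Lf=\int f\,\mathrm d(\nu_0-\nu_1)$.

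Consider two laws for a pair $(x,v)$. With probability $\omega$ the pair is \emph{heavy}: it is drawn from $\nu_1$ in the good law and from $\nu_0$ in the decoy law. Otherwise it equals $(\omega,\pm v_0)$, with a fair sign, in the good law, and $(\omega,0)$ in the decoy law. By the definition of $\mathcal L$, the two laws have equal moments up to total degree $d$.

Draw $K'$ independent pairs $(x_y,v_y)$, and set
\[
W:=\sum_yx_y,\qquad\lambda_y:=x_y/W,\qquad\beta_y:=v_y/x_y .
\]
The two priors are obtained by conditioning on the event that at most $8t$ pairs are heavy. This event has probability at least $1-e^{-ct}$. On it, the other pairs contribute between $2t$ and $4t$ to $W$, so $2t\le W\le12t$. Under the good prior,
\[
2\sum_y\lambda_y|\beta_y|\ge\frac{2\cdot3\eta\cdot2t}{12t}=\eta .
\]
Under the decoy prior, $\lambda_y\le1/t$ and $|\beta_y|\le\Delta$, and the signs are fair and independent by symmetry. This proves the first two claims.

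For the third, remove the conditioning, and let category $(y,\pm1)$ occur an independent Poisson number of times with mean $(x_y\pm v_y)/2$. For one coordinate, the probability of the counts $(i,j)$ is
\[
\sum_{r\ge0}\frac{(-x)^r}{r!}\cdot\frac{((x+v)/2)^i\,((x-v)/2)^j}{i!\,j!}.
\]
The terms with $r+i+j\le d$ have equal expectations under the two laws. Since $|v|\le x\le1$, the absolute values of the other terms, summed also over $i$ and $j$, total at most $\sum_{r>d}2^r/r!\le e^42^{-d}$. The two laws of the full count vector are therefore within $Ke^42^{-d}$ in total variation.

Listed in random order, the counted categories form a Poisson$(W)$ number of independent samples from $p_{\lambda,\beta}$. When $W\ge2t$, there are at least $t$ of them except with probability $e^{-ct}$. Keep the first $t$ and restore the conditioning. The distance in the third claim is then at most $Ke^42^{-d}+Ce^{-ct}$, which is at most $1/(100M)$ by the choice of $d$ and the lower bound on $t$.
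\end{proof}

\subsection{The matching trade-off}

\begin{theorem}[Calibration lower bound]
\label{thm:lower}
Assume \eqref{eq:standing}. Every reliable scheme has $m\ge ck/\eta^2$. If in addition $m\le ckn_0$, or if the scheme always selects a design with $|S|\le cA$, then
\[
N\ge cL^{-9}F(m/k).
\]
\end{theorem}

\begin{proof}
\emph{The tables.} Form $G:=\lfloor M/(h+1)\rfloor$ groups, with members $(g,0),\dots,(g,h)$ in group $g$. Choose disjoint blocks $\mathcal B_1,\dots,\mathcal B_h$, each consisting of $B:=\lfloor A'/h\rfloor$ ordinary evaluations. Then $Gh\ge M/4$ and $Bh\ge A/4$. For each $g$ and each $a\in\mathcal B_u$, there is a source $(g,a)$ with its own parameters $(\lambda,\beta)$. On evaluation $a$, candidate $(g,u)$ responds with $p_{\lambda,-\beta}$, and the other members of its group respond with $p_{\lambda,\beta}$. In particular, $(g,0)$ and $(g,u)$ differ only on $\mathcal B_u$. We use two distributions for the parameters, both of which give tables in $\mathcal Q$.

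For $g\in[G]$ and $u\in[h]$, the \emph{clipped run} halts without a declaration just before it would
\begin{enumerate}
\item[(i)] read more than $n:=100N/(Gh)$ calibration responses from the sources $(g,a)$ with $a\in\mathcal B_u$, or
\item[(ii)] make more than $b:=100m/h$ online evaluations in $\mathcal B_u$.
\end{enumerate}
Note that $n\le CN/M$ and $b\le C\ell$. When $I^\star=(g,0)$, Markov's inequality bounds the halting probability by $0.02$ on average over $(g,u)$. Let $\tau_{g,u}$ be the total variation distance between the clipped runs for $I^\star=(g,0)$ and $I^\star=(g,u)$. By considering the declaration $(g,0)$, we get
\begin{equation}
\frac1{Gh}\sum_{g,u}\tau_{g,u}\ge\frac34-0.02-\frac14=0.48 .
\label{eq:advantage}
\end{equation}
Condition on all sources other than those in (i). The clipped run is then an observer as in Lemma~\ref{lem:weak}, and the two values of $I^\star$ correspond to $\xi=1$ and $\xi=-1$.

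\emph{The cost of training.} First let every source have uniform $\lambda$ and independent fair biases $\pm\eta$. One evaluation from each block separates all pairs within groups. Lemma~\ref{lem:weak} and \eqref{eq:advantage} give
\begin{equation}
\ell\eta^2\ge c,\qquad\ell(n+b)\eta^4\ge cK .
\label{eq:plain}
\end{equation}
The first inequality is the claimed bound on $m$.

Under either additional hypothesis, Proposition~\ref{prop:search} gives $N\ge ck(M+A)n_0$. If $\ell\ge n_0$, the theorem follows from \eqref{eq:F-facts}. Assume that $\ell<n_0$. Then $b\le CN/(M+A)$ and $n+b\le CN/M$, so \eqref{eq:plain} yields
\begin{equation}
N\ge\frac{cMK}{\ell\eta^4}.
\label{eq:training-term}
\end{equation}
It remains to prove that
\begin{equation}
N\ge\frac c{L^9}\,\frac{(M+A)K}{\ell\eta^2}
\qquad\text{and}\qquad
N^2\ge\frac c{L^{17}}\,\frac{M(M+A)K^2}{\ell\eta^4}.
\label{eq:remaining}
\end{equation}
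Let $t:=\lceil C'LN/(M+A)\rceil$, with $C'$ a large absolute constant. Since $N/(M+A)\ge cn_0$, we have $t\ge2b$, and $t$ satisfies the lower restriction in Lemma~\ref{lem:decoy}. If it violates the upper restriction, then $N\ge c(M+A)K/L^9$. This gives the first part of \eqref{eq:remaining}, because $\ell\eta^2\ge c$. Its product with \eqref{eq:training-term} gives the second part. We may therefore assume that Lemma~\ref{lem:decoy} applies.

\emph{Hiding the good evaluations.} Choose $a_u\in\mathcal B_u$ uniformly and independently for each $u$. Draw the sources $(g,a_u)$ from the good prior and all other sources from the decoy prior, independently. The evaluations $a_1,\dots,a_h$ separate all pairs within groups. Add a third rule, under which the clipped run halts just before it would
\begin{enumerate}
\item[(iii)] read more than $t/2$ calibration responses from the source $(g,a_u)$.
\end{enumerate}
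We claim that rule (iii) applies with probability at most $0.03$, on average over $(g,u)$. If $M\ge A$, Markov's inequality bounds this average by $2N/(tGh)\le8N/(tM)$, which suffices.

Suppose that $A>M$, and put $z:=100N/h$. On average over $u$, calibration makes more than $z$ requests in $\mathcal B_u$ with probability at most $0.01$. Let $E_u$ be the event that more than $t/2$ of the first $\lfloor z\rfloor$ calibration requests in $\mathcal B_u$ use $a_u$. Whether $E_u$ occurs is decided before more than $t$ responses to $a_u$ are read. Replacing the $G$ good sources of this block by decoys therefore changes its probability by at most $G/(100M)\le0.01$. After this replacement, $a_u$ is independent of the calibration run, so $E_u$ has probability at most $2z/(tB)\le800N/(tA)\le0.01$. This proves the claim.

With the third rule, \eqref{eq:advantage} thus holds with $0.45$ in place of $0.48$. Since $b\le t/2$, the clipped run reads at most $t$ responses from $(g,a_u)$ over both stages. Each is a sample from $p_{\lambda,\beta}$, possibly with its sign flipped. Replacing this single source by a decoy changes the law of the run by at most $0.01$, for either value of $I^\star$. All sources in (i) are now decoys. Condition on $a_1,\dots,a_h$ and on the other sources, and apply Lemma~\ref{lem:weak}. We obtain $\tau_{g,u}\le0.02+\sqrt{2\kappa}$, and so $\kappa\ge c$. In other words,
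\[
\ell\Delta^2\ge c
\qquad\text{and}\qquad
\frac{\ell N\Delta^4}{Mt}\ge c .
\]
Substituting $\Delta^2\le CL^8\eta^2t/K$ and $t\le CLN/(M+A)$ gives \eqref{eq:remaining}. Together, Proposition~\ref{prop:search}, \eqref{eq:training-term} and \eqref{eq:remaining} account for all terms of $F(\ell)$.
\end{proof}

\begin{remark}[Where the bounds match]
Under \eqref{eq:standing}, Theorems~\ref{thm:upper} and~\ref{thm:lower} place the least possible $N$ between $cL^{-9}F(m/k)$ and $CL^{12}F(m/k)$ for
\[
CL^6k/\eta^2\le m\le ckn_0 .
\]
If the size of the design is limited by a construction budget between $CkL^2$ and $cA$, this holds for all $m\ge CL^6k/\eta^2$. We do not determine the rate when $m>ckn_0$ and the design may also contain more than $cA$ evaluations. The powers of $L$ have not been optimized.
\end{remark}

\subsection{One-shot calibration}

Call a scheme \emph{one-shot} if it draws a predetermined number $n_{i,a}$ of calibration samples from each law $Q_i^a$. The numbers need not be equal, and the online stage may be adaptive.

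\begin{proposition}[One-shot bound]
\label{prop:one-shot}
Assume \eqref{eq:standing}. Every reliable one-shot scheme with $\ell\le c\sqrt K/\eta^2$ has
\[
N\ge\frac{cMAK}{\ell\eta^4}.
\]
\end{proposition}

\begin{proof}
By averaging over random choices, there are distinct candidates $i_1,\dots,i_h$ and distinct ordinary evaluations $a_1,\dots,a_h$ with $\sum_un_{i_u,a_u}\le hN/(MA')$. Put these candidates in one group with another candidate $i_0$, and let $\lambda$ be uniform. Candidate $i_u$ responds to $a_u$ with $p_{\lambda,\beta}$, for its own independent fair biases $\pm\eta$. All other ordinary responses in the group have law $p_{\lambda,0}$. The table lies in $\mathcal Q$.

There is an index $u$ such that $n:=n_{i_u,a_u}\le3N/(MA')$ and, when $I^\star=i_0$, the expected number of online uses of $a_u$ is at most $3m/h$. Halt the run before this number exceeds $b:=30m/h$. The resulting run declares $i_0$ with probability at least $3/4-1/10$ when $I^\star=i_0$, and at most $1/4$ when $I^\star=i_u$. Lemma~\ref{lem:weak}, with $\xi\in\{0,1\}$, gives $b(n+b)\eta^4\ge cK$. By the hypothesis on $\ell$, the term $b^2\eta^4$ is at most half of the right side. Hence $n\ge cK/(\ell\eta^4)$, which proves the claim.
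\end{proof}

\begin{remark}[The gain from adaptivity]
Take $\ell=CL^6/\eta^2$, and let $K$ be large enough that Proposition~\ref{prop:one-shot} applies and $k(M+A)n_0\le K(A+M/\eta^2)$. Up to logarithmic factors, one-shot calibration then needs $MAK/\eta^2$ samples, which is the number used in \cite{dasgupta}. Adaptive calibration meets the same online budget with fewer samples by a factor $\min\{A,M/\eta^2\}$, again up to logarithmic factors.
\end{remark}

\end{document}
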